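# The Sample Complexity of Learning Lipschitz and $W^{1,q}$ Operators for Arbitrary Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Griebel and Maier determined the smallest error with which an operator can be learned from $m$ adaptive linear samples under a Gaussian measure, provided the operator is normalized in the Gaussian Sobolev space $W^{1,2}$. Their lower bound does not apply once the Lipschitz constant is bounded. We solve the problem for the ball of $1$-Lipschitz operators and for the balls of $W^{1,q}$ with $q>2$, with no assumption on the covariance spectrum. First, we determine the optimal $L^p$-error for every $m$ and every $p<q$, up to constants that depend on neither the measure nor the output dimension. Second, we determine the optimal $L^2$-error up to a factor $1+o(1)$ and show that a non-adaptive linear method attains it. For Lipschitz operators from Wiener space to an infinite-dimensional Hilbert space, this error is asymptotic to $\pi/(2\log m)$. For geometric spectra, the Hermite truncation that is optimal for $W^{1,2}$ is suboptimal by a power.

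**Keywords:** operator learning; adaptive widths; Lipschitz operators; Gaussian Sobolev spaces.

## 1 Introduction

We study the recovery of operators between Hilbert spaces from finitely many linear samples, with the error measured under a Gaussian distribution. Section 1.1 reviews earlier work and Section 1.2 describes our results. Section 1.3 states their limitations, and Section 1.4 fixes notation.

### 1.1 Motivation and literature review

#### 1.1.1 Linear samples

Solution operators of obstacle problems and other variational inequalities are often Lipschitz continuous and no smoother. Motivated by this, Adcock, Griebel and Maier (2024), cited below as AGM, embedded Lipschitz operators in a Gaussian Sobolev space $W^{1,2}_{\mu,b}$ with weights $b=(b_i)$.

Let $\lambda_i$ be the covariance eigenvalues of $\mu$ and put $\lambda_{b,i}=\lambda_i/b_i^2$. Their main theorem (Theorem 4.4) identifies the adaptive $m$-width of the unit ball of $W^{1,2}_{\mu,b}$ as $u_{\pi(m+1)}$, the $(m+1)$st largest of the numbers
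$$u_\gamma=\Big(1+\sum_i\gamma_i/\lambda_{b,i}\Big)^{-1/2}.$$
Hermite truncation attains this width, and the width never decays algebraically. Higher Hilbertian smoothness is treated in Adcock, Griebel and Maier (2026).

The Lipschitz operators inside the Sobolev ball have the same width, but their Lipschitz constants are unrestricted. For the class of $1$-Lipschitz operators the theorem therefore gives only an upper bound. The same is true for $W^{1,q}$ with $q>2$, where the norm is no longer a weighted sum of squared Hermite coefficients.

#### 1.1.2 Point samples and entropy

For Lipschitz balls, Kovachki, Lanthaler and Mhaskar (2024) and Lanthaler (2024) proved lower bounds on widths and on metric entropy. Adcock, Maier and Parhi (2025) bounded the minimax risk for noisy point samples. For exponential spectra they found the order of its logarithm.

The closest work is Liu (2026). For $\lambda_i\asymp i^{-\alpha}$ and output dimension $r$, it shows that $m$ random point samples give an error of order $\min\{r,\log m\}^{1/2}(\log m)^{-(\alpha+1)/2}$. Its Hermite estimate also bounds the linear widths from above. Its lower bound concerns non-adaptive point samples.

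We use two ideas found in Liu's paper. One is to combine the norm and rank bounds on the derivative through weights that depend on $m$. The other is to compress a tensor feature map by a Gaussian matrix and then repair its Lipschitz constant.

#### 1.1.3 Finite-dimensional inputs

In fixed dimension $n$, the Kolmogorov widths in Gaussian $L^2$ have order $m^{-1/(2n)}$ for $W^{1,2}$ and $m^{-1/n}$ for $W^{1,q}$ with $2<q<\infty$ (Nguyen, 2026). The proof assembles approximations on cubes, following Dũng and Nguyen (2024). We need a version of this construction with dimension-free constants. For isotropic measures, Bizeul and Klartag (2025) obtained entropy lower bounds from random multilinear polynomials. Related multilinear features occur in Section 4.2.

### 1.2 Contributions

Section 2 defines two sequences $\varepsilon_m$ and $\omega_m$ directly from the eigenvalues.

*1.* Section 3 gives a non-asymptotic characterization.

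**Result 1** (Theorem 3.2). *Let $2<q\le\infty$ and $1\le p<q$. For every $m$, the adaptive $m$-widths in $L^p_\mu$ of the Lipschitz ball and of the $W^{1,q}$-balls lie between $c\,\varepsilon_m$ and $C_{p,q}\,\varepsilon_m$. The constants do not depend on $\mu$, the weights or the output dimension.*

*2.* Section 4 extends the main theorem of AGM to all $q>2$, in asymptotically exact form.

**Result 2** (Theorem 4.1). *For every Gaussian measure and every $q>2$, the adaptive $m$-width in $L^2_\mu$ of the $W^{1,q}_{\mu,b}$-ball is asymptotic to $\omega_m(\lambda_b)$. The width of the Lipschitz ball is asymptotic to $\sqrt r\,\omega_m(\lambda)$ for finite output dimension $r$, and to $\inf_{\|b\|_{\ell^2}\le1}\omega_m(\lambda_b)$ for infinite output dimension.*

*3.* Section 4.4 evaluates the widths for typical spectra.

**Result 3** (Theorem 4.5). *For algebraic and geometric spectra, the widths have explicit leading constants. For geometric spectra, the width of the Lipschitz ball of functionals is $u_{\pi(m+1)}^{\sqrt2+o(1)}$.*

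### 1.3 Limitations and future work

Our methods are deterministic and our samples are noiseless, so the results complement the statistical bounds above. We obtain the exact constant only for $p=2$ and fixed output dimension.

For the Lipschitz ball with infinite-dimensional outputs, our lower bound requires each sample to act in the same way in all output directions. Point values and Hermite coefficients do so, but the definition in AGM admits further samples. In all other cases our lower bounds cover their definition; see Section 3.4.

### 1.4 Basic notation

The spaces $\mathcal X$ and $\mathcal Y\neq\{0\}$ are real separable Hilbert spaces with $\dim\mathcal X=\infty$. The measure $\mu$ on $\mathcal X$ is centered, nondegenerate and Gaussian, with covariance eigenpairs $(\lambda_i,\phi_i)$ and $\lambda_1\ge\lambda_2\ge\cdots$. The coordinates $x_i=\langle X,\phi_i\rangle/\sqrt{\lambda_i}$ are independent standard normal variables, and $\partial_i$ is the derivative in $x_i$. We write $H_\gamma$ for the orthonormal Hermite polynomials in these coordinates, where $\gamma$ is a finitely supported multi-index.

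The norm of $L^p_\mu$ is $\|\cdot\|_p$. For a space $Z$ of scalar functions, $F\perp Z$ means that $\int Fz\,d\mu=0$ for all $z\in Z$. Constants $c,C$ without subscripts are absolute.

We use the Borsuk–Ulam theorem, the Gaussian Poincaré and concentration inequalities, and the equivalence of moments of Gaussian vectors and of Gaussian quadratic polynomials. We also use three further results.

* **Kirszbraun.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
* **Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If two bounded Gaussian processes have equal means and the first has smaller mean square increments, then it has the smaller expected supremum.
* **Dudley** (Vershynin, 2018, Section 8.1). If a continuous process on the unit sphere of $\mathbb R^n$ has subgaussian increments with parameter $\sigma|\theta-\theta'|$, then its expected oscillation is at most $C\sigma\sqrt n$.

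## 2 Lipschitz and Gaussian Sobolev balls

### 2.1 Preliminaries

A Lipschitz operator $F:\mathcal X\to\mathcal Y$ is almost everywhere differentiable along $\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Let $|DF|$ be the supremum over $n$ of the operator norms of these derivatives. Let $\mathcal B_\infty$ be the set of $1$-Lipschitz operators, and put
$$\mathcal B_q=\{F\text{ Lipschitz}:\||DF|\|_q\le1\},\qquad 2<q<\infty.$$
For a positive bounded sequence $b$ with $\lambda_{b,i}\to0$, put
$$\mathcal W_{q,b}=\Big\{F\text{ Lipschitz}:\Big\|\Big(\sum_i\|\partial_iF\|^2/\lambda_{b,i}\Big)^{1/2}\Big\|_q\le1\Big\},\qquad 2<q\le\infty.$$
The inner expression is the Hilbert–Schmidt norm of the weighted derivative used by AGM.

To treat both families together, let $(\mathcal K_q,\nu,r)$ denote either
$$\text{(L)}\quad(\mathcal B_q,\lambda,\dim\mathcal Y)\qquad\text{or}\qquad\text{(S)}\quad(\mathcal W_{q,b},\lambda_b,1).$$
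The classes shrink as $q$ grows. It therefore suffices to prove lower bounds for $q=\infty$ and upper bounds for $q<\infty$. The set
$$\Sigma=\Big\{(\nu_ic_i)_i:0\le c_i\le1,\ \sum_ic_i\le r\Big\}$$
is convex. It is closed and bounded in $\ell^1$ and has uniformly small tails, so it is compact.

**Definition 2.1** (Admissible maps). Fix $2<q<\infty$. A Lipschitz map $F$ from $\mathcal X$ into any separable Hilbert space is *admissible* if
$$\Big\|\sum_it_i\|\partial_iF\|^2\Big\|_{q/2}\le\sup_{s\in\Sigma}\sum_it_is_i\qquad\text{for all sequences }t\ge0.\tag{2.1}$$

Every $F\in\mathcal K_q$ is admissible. In case (S) this is immediate. In case (L) the derivative has rank at most $r$, so $(\|\partial_iF\|^2)_i\in|DF|^2\,\Sigma$ almost everywhere.

By the triangle and Jensen inequalities, admissibility is preserved by:

* orthogonal projections of the target;
* conditional expectation given $x_1,\dots,x_n$;
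* finite direct sums $\bigoplus_j\sqrt{\theta_j}F_j$ with $\theta_j\ge0$ and $\sum_j\theta_j=1$.

### 2.2 The entropy function

For $s\ge0$, write $s=n(n+1)$ with $n\ge0$, and set
$$h(s)=(n+1)\log(n+1)-n\log n,\qquad h_k(s)=\int_0^s\min\{h'(v),k\}\,dv\quad(k\in\mathbb N\cup\{\infty\}).$$
For a nonnegative sequence $s$, put
$$S_k(s)=\sum_ih_k(s_i),\qquad D_k(s)=\sum_is_ih_k'(s_i).$$
We omit the index when $k=\infty$.

**Lemma 2.2** (Properties of $h$). *Let $\beta=\log(1+1/n)$.*

*(i) The function $h'$ decreases from $\infty$ to $0$, the function $sh'(s)$ increases from $0$ to $1/2$, and $h'(1/3)>1$. Hence $sh_k'(s)$ is nondecreasing and at least $\min\{s,1/3\}$.*

*(ii) We have*
$$e^{-h'(s)}\le es,\qquad h'(s)\le\log(1+1/s),\qquad\beta^2\le h'(s)(h'(s)+3),\qquad h_k(s)\ge\tfrac12\log s-h(1).$$

*(iii) For $\Lambda\ge1$,*
$$S_k(\Lambda s)\ge S_k(s)+D_k(s)\log\Lambda.\tag{2.2}$$
*Moreover, $D_k\le S_k$, $\ S_k(s)\ge S_k(s/2)+D_k(s)/2$, and $S_{2k}\le S_k+D_{2k}$.*

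*Proof.* Differentiation gives
$$h'(s)=\frac{\beta}{2n+1}=\beta\tanh\frac\beta2,\qquad sh'(s)=\frac{\beta}{2\sinh\beta}.$$
Since $\beta$ decreases in $s$ and $h'(1/3)=1.02\ldots$, part (i) follows.

For (ii), note that $\beta-h'=2\beta/(e^\beta+1)\le1$ and $e^{-\beta}\le s$. This gives the first bound. Bernoulli's inequality $(1+1/s)^{2n+1}\ge1+1/n$ gives the second. The third follows from $\beta^2/h'=\beta+2\beta/(e^\beta-1)\le\beta+2$. For the last, use $h(s)\ge\log(n+1)\ge\frac12\log s$ and $h'\le1$ on $[1,\infty)$.

Integrating $h_k'(v)\ge sh_k'(s)/v$ over $[s,\Lambda s]$ gives (2.2). The next two inequalities follow from concavity. Finally, if $h'(v)=k$, then $h_{2k}(s)-h_k(s)\le k\min\{s,v\}\le sh_{2k}'(s)$ by (i). ∎

The number $h(s)$ is the von Neumann entropy of a Gaussian kernel; see Bach (2022) for kernel entropies. The diagonalization used next is classical (Rasmussen and Williams, 2006, Section 4.3.1).

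**Lemma 2.3** (Gaussian kernels and oscillators). *Let $s\ge0$ have finite support $I$, and put $t_i=h'(s_i)$ for $i\in I$.*

*(i) The nonzero eigenvalues $\kappa_\gamma$ of the kernel $\exp(-\frac12\sum_is_i(x_i-y_i)^2)$ on $L^2_\mu$ sum to one. If $\gamma$ is drawn with probability $\kappa_\gamma$, then $-\log\kappa_\gamma=\sum_{i\in I}\zeta_i$, where the $\zeta_i\ge0$ are independent and*
$$\mathbb E\zeta_i=h(s_i),\qquad\operatorname{Var}\zeta_i\le s_it_i(t_i+3).$$

*(ii) The function $W=\sum_{i\in I}t_is_i(x_i^2-1)$ satisfies $\|W\|_p\le C_p\sqrt{D(s)}$ for all $p<\infty$. There is a space $Z$ of functions of $x_I$, with $\dim Z\le e^{S(s)}$, such that every Hilbert-valued Lipschitz function $F\perp Z$ of $x_I$ satisfies*
$$D(s)\|F\|_2^2\le\sum_{i\in I}t_i\|\partial_iF\|_2^2+\int W\|F\|^2\,d\mu.$$

*Proof.* In one variable, the functions
$$\psi_j(x)=(2n+1)^{1/4}e^{-nx^2/2}H_j(\sqrt{2n+1}\,x)$$
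form an orthonormal basis. Mehler's formula reads
$$e^{-s(x-y)^2/2}=\sum_{j\ge0}\frac{n^j}{(n+1)^{j+1}}\psi_j(x)\psi_j(y).$$
The coefficients form a geometric law with mean $n$ and variance $s$, and $\zeta=\log(n+1)+\beta j$. Tensorization and Lemma 2.2(ii) give (i).

The function $\psi_j$ is also an eigenfunction of $A=-\partial^2+x\partial+s(x^2-1)$, with eigenvalue $(2n+1)j-n^2$. For $t=h'(s)$ we obtain
$$\operatorname{tr}e^{-tA}=(n+1)e^{tn^2}=e^{h(s)-ts}.$$
Thus $\operatorname{tr}\exp(-\sum_it_iA_i)=e^{S(s)-D(s)}$, and at most $e^{S(s)}$ eigenvalues of $\sum_it_iA_i$ lie below $D(s)$. Let $Z$ be the span of their eigenfunctions. The right-hand side of the claimed inequality is the quadratic form of $\sum_it_iA_i$, so the inequality follows. Finally, $\|W\|_2^2=2\sum_i(t_is_i)^2\le D(s)$. ∎

### 2.3 Two spectral sequences

Define
$$M_k(T)=\max_{s\in T\Sigma}S_k(s),\qquad\Psi(T)=\max_{k\in\mathbb N}\big(M_k(T)-k\big).$$
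The functions $S_k/k$ are continuous on $T\Sigma$ and decrease to zero. By Dini's theorem, $M_k(T)=o(k)$. Hence only finitely many $k$ matter on bounded ranges of $T$, and $\Psi$ is continuous and strictly increasing from $-1$ to $\infty$. The first sequence is defined by
$$\Psi(\varepsilon_m^{-2})=\log m.\tag{2.3}$$

If $(k,s)$ attains $\Psi(T)\ge0$, then $\sum_is_i\ge S_k(s)/k\ge1$, and so $D_k(s)\ge1/3$. By (2.2),
$$\Psi(\Lambda\varepsilon_m^{-2})\ge\log m+\tfrac13\log\Lambda\quad(\Lambda\ge1),\qquad\text{and hence}\qquad\varepsilon_{2m}\ge\varepsilon_m/\sqrt8.\tag{2.4}$$

The second sequence is defined for any positive null sequence $\nu$. Given $T>0$, let $d$ be the largest integer such that $T\nu_i\ge d$ for at least $d$ indices $i$. Put
$$\ell=\log(2+d),\qquad I=\{i:T\nu_i\ge\ell\},\qquad E_\gamma=\sum_i\gamma_i/\nu_i,$$
$$\Xi(U)=\max\Big\{\sum_{i\in I}h(s_i):s_i\ge0,\ \sum_{i\in I}s_i/\nu_i\le U\Big\}.$$
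Then, for $m\ge2$, set
$$N(T)=\sum_{\substack{\operatorname{supp}\gamma\cap I=\emptyset\\E_\gamma\le T}}e^{\Xi(T-E_\gamma)},\qquad\omega_m(\nu)=\sup\{T^{-1/2}:N(T)\ge m\}.\tag{2.5}$$
Outside $I$, the function $N$ counts Hermite polynomials, as in AGM. Inside $I$, it uses the entropy $h$.

On bounded ranges of $T$, the function $N$ is bounded uniformly over all $\nu$ dominated by a fixed null sequence. Also $N(T)\ge e^{h(T\max_i\nu_i)}$ when $d\ge2$. In particular, $0<\omega_m(\nu)\to0$.

**Lemma 2.4** (The maximizer of $\Xi$). *Let $\eta=\ell^{-1/4}\le1/3$ and $U\ge\eta T$. The maximizer $s$ for $\Xi(U)$ and the number $D=D(s)$ satisfy*
$$h'(s_i)=\frac{D}{U\nu_i}\quad(i\in I),\qquad D\ge\eta d,\qquad S((1+\eta)s)\ge\Xi(U)+\eta D/2.$$

*Proof.* Since $h'(0+)=\infty$, all $s_i$ with $i\in I$ are positive. The constraint is active, so Lagrange's rule gives the identity. Suppose $D<\eta d$. Then the indices with $T\nu_i\ge d$ lie in $I$ and satisfy $h'(s_i)<1$. Each contributes at least $1/3$ to $D$, so $D\ge d/3$, a contradiction. The last claim follows from (2.2). ∎

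## 3 Adaptive $m$-widths up to constants

### 3.1 Adaptive $m$-widths and first main result

**Definition 3.1** (Samples and widths). A *sample* is a linear map $\mathcal L:\operatorname{Lip}(\mathcal X;\mathcal Y)\to\mathcal Y$ such that $\mathcal L(AF)=A\mathcal L(F)$ for all bounded linear $A:\mathcal Y\to\mathcal Y$. The *adaptive $m$-width* is
$$\Theta_m(\mathcal K)_p=\inf\sup_{F\in\mathcal K}\|F-\mathcal T(\mathcal L_1F,\dots,\mathcal L_mF)\|_p.$$
The infimum runs over all reconstruction maps $\mathcal T$ and all rules that choose each sample from the preceding values.

Point values and the coefficients $\int Fz\,d\mu$ are samples. Some restriction on $\mathcal L$ is necessary when $\dim\mathcal Y=\infty$, since a single linear map could otherwise be injective.

**Theorem 3.2** (Characterization for all $m$). *Let $2<q\le\infty$ and $1\le p<q$. In both cases (L) and (S),*
$$c\,\varepsilon_m\le\Theta_m(\mathcal K_q)_p\le C_{p,q}\,\varepsilon_m\qquad\text{for all }m\in\mathbb N.$$

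### 3.2 Lower bound

Let $s\ge0$ be finitely supported. A *feature map with profile $s$* is a map $\Phi$ into the unit ball of a separable Hilbert space such that
$$\|\Phi(x)-\Phi(y)\|^2\le\sum_is_i(x_i-y_i)^2.$$
The canonical feature map of the kernel in Lemma 2.3 is an example. We call it the *Gaussian feature map*.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the kernel $\langle\Phi(x),\Phi(y)\rangle$ on $L^2_\mu$. For real $m\ge0$, put $\rho_m(\Phi)=(\sum_{j>m}\kappa_j)^{1/2}$. This is the $L^2_\mu$-distance from $\Phi$ to the maps whose values span at most $m$ dimensions. For every real $y$,
$$\rho_m(\Phi)^2\ge\sum_{\kappa_j\le e^{-y}}\kappa_j-me^{-y}.\tag{3.1}$$

The following lemma is proved in Appendix A.1.

**Lemma 3.3** (Lipschitz correction). *Let $r\in\mathbb N$ and $0<\eta<1$. Let $\Phi:\mathbb R^n\to\mathbb R^{n'}$ satisfy $|\Phi|\le1$ and*
$$|\Phi(z)-\Phi(z')|^2\le\sum_ic_i(z_i-z_i')^2,$$
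*where $0\le c_i\le a^2$, $0<a\le1$ and $\sum_ic_i\le r$. Put $G=r^{-1/2}\mathsf W\Phi$, where $\mathsf W$ is an $r\times n'$ standard Gaussian matrix. Let $K$ be the set of maps $\mathbb R^n\to\mathbb R^r$ that are bounded by $1/\eta$ and have Lipschitz constant at most $L=1+2a\eta^{-4}$. Then $\mathbb E\operatorname{dist}(G,K)\le4\eta$ in $L^2$ of any probability measure.*

**Proposition 3.4** (From features to widths). *Let $\Phi$ have profile $s\in T\Sigma$, let $a=\max_i(s_i/(T\nu_i))^{1/2}>0$, and let $0<\eta<1$. Any $m$ samples annihilate some $F\in\mathcal K_\infty$ with $\sup\|F\|\le1/(\eta\sqrt T)$ and*
$$\sqrt T\,\|F\|_2\ge\begin{cases}\rho_m(\Phi),&r=\infty,\\[1mm]\dfrac{\rho_{m/\eta^2}(\Phi)-C\eta}{1+2a\eta^{-4}},&r<\infty.\end{cases}$$

*Proof.* If $r=\infty$, regard $\Phi$ as $\mathcal Y$-valued. Let $P$ be the orthogonal projection onto the span of its $m$ samples, and take $F=(\mathrm{Id}-P)\Phi/\sqrt T$.

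Now let $r<\infty$ and $\rho=\rho_{m/\eta^2}(\Phi)$. Project $\Phi$ onto sufficiently many, but finitely many, of its principal directions with index $j>m/\eta^2$. This preserves the profile. Since $\kappa_j\le1/j$, we may therefore assume that $\Phi$ has finite-dimensional range, that all its eigenvalues are at most $\eta^2/m$, and that $\|\Phi\|_2\ge\rho-\eta$.

Apply Lemma 3.3 in the variables $z_i=\sqrt{T\nu_i}\,x_i$. The covariance of $G$ in $L^2_\mu(\mathcal X;\mathbb R^r)$ has norm at most $\sigma^2=\eta^2/(mr)$. The Poincaré inequality gives $\mathbb E\|G\|_2\ge\|\Phi\|_2-\sigma$. Hence the $2$-Lipschitz function
$$\varphi(g)=\|g\|_2-\operatorname{dist}(g,K)$$
satisfies $\mathbb E\varphi(G)\ge\rho-6\eta$.

We make this bound uniform on a sphere by an argument of Schechtman (1989). Take independent copies $G_0,\dots,G_{mr}$ of $G$, and put $G_\theta=\sum_j\theta_jG_j$. For unit vectors $\theta,\theta'$, the vectors $U=(G_\theta+G_{\theta'})/2$ and $V=(G_\theta-G_{\theta'})/2$ are independent. Given $U$, the difference $\varphi(U+V)-\varphi(U-V)$ is odd and $4$-Lipschitz in $V$. It is therefore subgaussian with parameter $C\sigma|\theta-\theta'|$. By Dudley's inequality, some realization satisfies
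$$\varphi(G_\theta)\ge\rho-C\eta\qquad\text{for all }\theta\in\mathbb S^{mr}.$$

By compactness, there is a symmetric polytope $K_0\subset K$ with $\operatorname{dist}(G_\theta,K_0)\le\operatorname{dist}(G_\theta,K)+\eta$ for all $\theta$. Let $\Pi$ be the metric projection onto $K_0$, and put
$$F_\theta=\Pi G_\theta/(L\sqrt T).$$
In case (S), multiply $F_\theta$ by a fixed unit vector of $\mathcal Y$.

Each $F_\theta$ lies in $\mathcal K_\infty$ and satisfies the required bounds. The map $\theta\mapsto F_\theta$ is odd and continuous, and has finite-dimensional range. On this range the samples amount to $mr$ real linear functionals. By the Borsuk–Ulam theorem, they have a common zero $F_\theta$. ∎

Given an adaptive method, apply the proposition to the samples it chooses when all observed values vanish. The method cannot distinguish $F$ from $-F$, so its worst-case $L^p_\mu$-error is at least $\|F\|_p$.

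*Proof of the lower bound in Theorem 3.2.* Let $\Lambda>1$. By (2.4) and truncation, there are $k\in\mathbb N$ and a finitely supported $s'\in\Lambda\varepsilon_m^{-2}\Sigma$ with
$$S_k(s')\ge k+y,\qquad y=\log m+\tfrac14\log\Lambda.$$
Let $\Phi$ be the Gaussian feature map with profile $s=2s'$, and put $D=D_k(s)$. In the notation of Lemma 2.3, set
$$\zeta=\sum_i\frac{h_k(s_i)}{h(s_i)}\zeta_i\le-\log\kappa_\gamma.$$
By Lemma 2.2(iii), $\mathbb E\zeta=S_k(s)\ge y+u$, where $u=k+D/2$.

The $i$th summand has variance at most $4k\,s_ih_k'(s_i)$. If $t_i\le k$, this follows from $t_i+3\le4k$. If $t_i>k$, it follows from $h_k(s_i)/h(s_i)\le k/t_i$ and $t_i+3\le4t_i$. Thus $\operatorname{Var}\zeta\le4kD\le2u^2$, and Cantelli's inequality gives
$$\mathbb P(\zeta\ge y)\ge\frac{u^2}{u^2+\operatorname{Var}\zeta}\ge\frac13.$$
By (3.1), $\rho_{m/\eta^2}(\Phi)^2\ge\frac13-\eta^{-2}\Lambda^{-1/4}$.

Choose a small absolute $\eta$ and then a large absolute $\Lambda$. Proposition 3.4 with $T=2\Lambda\varepsilon_m^{-2}$ yields $\|F\|_2\ge c\varepsilon_m$ and $\sup\|F\|\le C\varepsilon_m$. Finally, $\|F\|_p\ge\|F\|_1\ge\|F\|_2^2/\sup\|F\|$. ∎

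### 3.3 Upper bound

We need two lemmas, proved in Appendices A.2 and A.3.

**Lemma 3.5** (Functions without low frequencies). *Let $2\le p<q<\infty$ and $\tau_i>0$. Let $f$ be a Hilbert-valued Lipschitz function of $x_1,\dots,x_n$ whose Hermite coefficients vanish whenever $\sum_i\tau_i\gamma_i<1$. Then*
$$\|f\|_p\le C_{p,q}\Big\|\Big(\sum_i\tau_i\|\partial_if\|^2\Big)^{1/2}\Big\|_q.$$

**Lemma 3.6** (Transport to an interval). *The increasing diffeomorphism that carries $\mathcal N(0,1)$ to $\mathcal N(0,1)$ conditioned on an open interval of length $l$ is $2l$-Lipschitz.*

**Proposition 3.7** (Null space estimate). *For each $m$ there is a space $Z\subset L^2_\mu$ with $\dim Z\le m$ such that, for $2\le p<q<\infty$, every admissible $F\perp Z$ satisfies $\|F\|_p\le C_{p,q}\varepsilon_m$.*

*Proof.* The functions in $Z$ will depend on finitely many coordinates. By conditional expectation and martingale convergence, we may assume the same of $F$.

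*Step 1: weights.* Put $T=\varepsilon_m^{-2}/\Lambda$, where the absolute constant $\Lambda$ is chosen in Step 3. For each $k$, fix a maximizer $s^k$ for $M_k(T)$. Since $D_k(s^k)\le M_k(T)=o(k)$, there is a least $k\in\{1,2,4,\dots\}$ with $D_k(s^k)\le k/3$.

Write $s=s^k$ and $t_i=h_k'(s_i)$. First-order optimality gives $\sum_it_is_i'\le D_k(s)$ for all $s'\in T\Sigma$. By (2.1),
$$\|g\|_q\le T^{-1/2},\qquad g=\Big(\frac1k\sum_it_i\|\partial_iF\|^2\Big)^{1/2}.\tag{3.2}$$

Let $I=\{i:t_i<1\}$. Each $i\in I$ has $t_is_i>1/3$. Together with Lemma 2.2(ii), this gives
$$|I|<k,\qquad t_i^{-1/2}\le Ce^{h_k(s_i)}\quad(i\in I).\tag{3.3}$$
If $k=1$, then all $t_i$ equal one, and Lemma 3.5 proves the claim with $Z$ the space of constants. Assume from now on that $k\ge2$.

Put $\tau_i=\max\{t_i,1\}/k$ and $\Gamma_0=\{\gamma:\sum_i\tau_i\gamma_i<1\}$. Only the finitely many indices with $t_i<k$ occur in $\Gamma_0$. For $1\le t_i<k$ we have $e^{-t_i}\le e\,t_is_i$. Hence
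$$|\Gamma_0|\le e^k\prod_{t_i<k}(1-e^{-k\tau_i})^{-1}\le e^{Ck}.\tag{3.4}$$

*Step 2: localization.* If $I$ is empty, take $Z=\operatorname{span}\{H_\gamma:\gamma\in\Gamma_0\}$ and apply Lemma 3.5. Otherwise let $J$ be the least integer with $2^J\ge\max_{i\in I}t_i^{-1/2}$.

In $\mathbb R^I$, Markov's inequality gives $\mu(|x|_1>v)\le e^{2k-v}$. Consider the sets
$$A_0=\{|x|_1\le4k\},\qquad A_j=\{2k2^j<|x|_1\le4k2^j\}\quad(1\le j\le J).$$
Cover $A_j$ by the cubes of the lattice $2^j\mathbb Z^I$ that meet it. These cubes lie in $\{|x|_1\le5k2^j\}$, so there are at most $(10k)^{|I|}/|I|!\le e^{10k}$ of them. For $j\ge1$ they also lie in $\{|x|_1>k2^j\}$. For every $j$, their union therefore has measure at most $e^{2-2^j}$.

Divide the $i$th side of each cube into $\lceil2^{-j}t_i^{-1/2}\rceil$ equal parts. This produces *boxes of level $j$*, with sides at most $4^j\sqrt{t_i}$. For such a box $Q$, let $R_Q$ act by the maps of Lemma 3.6 in the coordinates of $I$, and as the identity in the others. Let $Z$ be spanned by the constants and all functions
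$$\mathbf 1_Q\cdot H_\gamma\circ R_Q^{-1},\qquad\gamma\in\Gamma_0.$$

If $F\perp Z$, then Lemma 3.5 applies to $f=F\circ R_Q$. By the chain rule, $(\sum_i\tau_i\|\partial_if\|^2)^{1/2}\le2\cdot4^jg\circ R_Q$. Consequently,
$$\int_Q\|F\|^p\,d\mu\le C_{p,q}4^{jp}\mu(Q)^{1-p/q}\Big(\int_Qg^q\,d\mu\Big)^{p/q}.$$
Sum within each level using Hölder's inequality and (3.2). All boxes together contribute at most
$$C_{p,q}T^{-p/2}\sum_{j\ge0}4^{jp}e^{(2-2^j)(1-p/q)}\le C_{p,q}'T^{-p/2}.$$

The uncovered set has measure at most $e^{-2k2^J}$. Let $p_1=(p+q)/2$. Since $F$ has mean zero and all $t_i\ge4^{-J}$, Lemma 3.5 with unit weights gives $\|F\|_{p_1}\le C_{p,q}2^J\sqrt{k/T}$. By Hölder's inequality, the $L^p$-norm of $F$ on the uncovered set is at most
$$C_{p,q}2^J\sqrt{k/T}\,e^{-2k2^J(1/p-1/p_1)}\le C_{p,q}'T^{-1/2}.$$

*Step 3: dimension.* Side $i$ is divided into at most $2t_i^{-1/2}$ parts. For the index with the smallest $t_i$, the numbers of parts sum over $j\le J$ to at most $2^{J+1}\le4t_i^{-1/2}$. Thus (3.3) and (3.4) give $\log\dim Z\le M_k(T)+Ck$.

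Put $k'=k/2$. Lemma 2.2(iii) gives $M_k(T)\le M_{k'}(T)+k/3$. By minimality of $k$, we have $D_{k'}(s^{k'})>k'/3$. For a large absolute $\Lambda$, inequality (2.2) now yields
$$\log\dim Z\le M_{k'}(T)+Ck'\le M_{k'}(\Lambda T)-k'\le\log m.\qquad∎$$

*Proof of the upper bound in Theorem 3.2.* We may assume $2\le p<q<\infty$. Sample $\int Fz\,d\mu$ for $z$ in a basis of $Z$, and return any $\widetilde F\in\mathcal K_q$ with the same data. Proposition 3.7 applies to $(F-\widetilde F)/2$. ∎

### 3.4 Discussion

All our lower bounds come from Proposition 3.4, so they extend in two ways.

First, let $r<\infty$. The Borsuk–Ulam argument works for any $mr$ adaptively chosen real linear functionals. Hence the bounds hold for the sampling operators of AGM. In case (S) this includes $\dim\mathcal Y=\infty$, because those operators reduce to $m$ real functionals on one output line. The argument also works for any continuous encoding into $\mathbb R^{mr}$, which must take equal values at some pair $\pm F_\theta$. Thus the bounds apply to the continuous nonlinear widths of DeVore, Howard and Micchelli (1989), whose use of the Borsuk–Ulam theorem we follow.

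Second, the test operators are uniformly small. Adding $\sup\|F\|$ or $\|F\|_q$ to the seminorm that defines $\mathcal K_q$ changes the lower bounds only by a factor $1+o(1)$.

Lemma 2.2(ii) gives $\Psi(T)\ge\frac n2\log T-C_{n,\nu}$ for every $n$, so $\varepsilon_m\ge c_{n,\nu}m^{-1/n}$. The curse of sample complexity for linear samples therefore holds already on the unit ball of bounded Lipschitz operators, and already in $L^1_\mu$.

## 4 Exact asymptotics

### 4.1 Main result

We write $a_m\sim b_m$ if $a_m/b_m\to1$.

**Theorem 4.1** (Asymptotically exact characterization). *For every $\mu$ and every $2<q\le\infty$,*
$$\Theta_m(\mathcal W_{q,b})_2\sim\omega_m(\lambda_b),\qquad
\Theta_m(\mathcal B_q)_2\sim\begin{cases}\sqrt r\,\omega_m(\lambda),&r=\dim\mathcal Y<\infty,\\ \omega_m^*:=\inf_b\omega_m(\lambda_b),&\dim\mathcal Y=\infty.\end{cases}$$
*The infimum runs over positive $b$ with $\|b\|_{\ell^2}\le1$ and $\lambda_{b,i}\to0$. In each case, non-adaptive linear methods $F\mapsto\sum_{j\le m}(\int Fz_j\,d\mu)\,g_j$ attain the asymptotics.*

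The infimum is over a nonempty set. As observed by AGM, one may take $b=b^0$ with $(b_i^0)^2$ proportional to $\lambda_i(\sum_{j\ge i}\lambda_j)^{-1/2}$. Every competing $b$ satisfies $\lambda_b\ge\lambda$. The remarks after (2.5) then show that $0<\omega_m^*\to0$.

In Propositions 4.2 and 4.4 we use the notation of (2.5) and put $\eta=\ell^{-1/4}$. There, all limits are taken as $d\to\infty$, *uniformly in $\nu$ and $T$*.

### 4.2 Lower bound

**Proposition 4.2** (Extremal features). *There is a feature map $\Phi$ with profile $s$ such that*
$$\sum_is_i/\nu_i\le(1+o(1))T,\qquad\max_is_i/\nu_i=o(T),\qquad\rho_{dN(T)}(\Phi)\to1.$$

*Proof.* *Step 1: coordinates outside $I$.* Every $\gamma$ in (2.5) has $|\gamma|_1\le\ell$. For $1\le a\le\lceil\ell^2\rceil$, define the finite sets
$$G_a=\{i\notin I:(a-1)T/\ell^2<1/\nu_i\le aT/\ell^2\}.$$
The *type* of $\gamma$ is the multiset $\{a_1,a_2,\dots\}$ of the labels of its indices, counted with multiplicity.

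There are $e^{O(\ell\log\ell)}$ types. A type contains at most $\prod_j|G_{a_j}|$ multi-indices, each with
$$E_\gamma\ge E:=\sum_j(a_j-1)T/\ell^2.$$
Hence some type with $E\le T$ satisfies
$$\log N(T)\le\Xi(T-E)+\sum_j\log|G_{a_j}|+O(\ell\log\ell).$$

Keep this value of $E$, and discard the $j$ with $|G_{a_j}|<\ell^5$. For the others, choose pairwise disjoint sets $J_j\subset G_{a_j}$ of size $n_j=\lfloor|G_{a_j}|/\ell\rfloor$. Then
$$\log N(T)\le\Xi(T-E)+\sum_j\log n_j+O(\ell\log\ell).\tag{4.1}$$
Put $s_i=(1+\eta)/n_j$ for $i\in J_j$. These coordinates contribute at most $(1+\eta)(E+T/\ell)$ to $\sum_is_i/\nu_i$, and each contributes $O(T/\ell^4)$.

*Step 2: coordinates in $I$.* Let $s^0$ be the maximizer for $\Xi(U)$, where $U=T-E+\eta T$, and let $D=D(s^0)$. Put $s_i=(1+\eta)s_i^0$ on $I$, and set all remaining entries of $s$ to zero. The coordinates in $I$ contribute $(1+\eta)U$ to $\sum_is_i/\nu_i$. By Lemma 2.4, each contributes at most $U/D$. This proves the first two claims.

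Let $\Phi_0$ be the Gaussian feature map for $(s_i)_{i\in I}$. On $I$ we have $h'(s_i)\le h'(s_i^0)\le D/(\eta\ell)$. By Lemmas 2.3 and 2.4, the variable $-\log\kappa_\gamma$ has mean at least $\Xi(U)+\eta D/2$. Its variance is at most
$$2D\big(D/(\eta\ell)+3\big)=o(\eta^2D^2).$$
By Chebyshev's inequality, the eigenvalues of $\Phi_0$ below $\exp(-\Xi(U)-\eta^2d/4)$ have total mass $1-o(1)$.

*Step 3: tensor product.* Put
$$\Phi_1(x)=\Phi_0(x_I)\otimes\bigotimes_j\frac{x_{J_j}}{|x_{J_j}|}.$$
The $j$th additional factor has $n_j$ eigenvalues equal to $1/n_j$. By (4.1), mass $1-o(1)$ of the spectrum of $\Phi_1$ lies below
$$N(T)^{-1}e^{-\eta^2d/4+O(\ell\log\ell)}=o\big(1/(dN(T))\big).$$
So $\rho_{dN(T)}(\Phi_1)\to1$ by (3.1).

Let $\Omega$ be the set where $|x_{J_j}|^2\ge n_j/(1+\eta)$ for all $j$. Chebyshev's inequality gives $\mu(\Omega^c)=O(\eta^{-2}\ell^{-3})$. We use two elementary inequalities:
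$$\Big|\frac v{|v|}-\frac w{|w|}\Big|^2\le\frac{|v-w|^2}{|v||w|},\qquad1-\prod_jy_j\le\sum_j(1-y_j)\quad(y_j\in[-1,1]).$$
Apply the second to the inner products of the unit vectors that make up $\Phi_1$. This shows that $\Phi_1$ satisfies the inequality of a feature map with profile $s$ on $\Omega$.

Extend $\Phi_1|_\Omega$ by Kirszbraun's theorem and project onto the unit ball. The result is a feature map $\Phi$ with $\|\Phi-\Phi_1\|_2\to0$. Since $\rho_{dN(T)}$ is a distance function, the third claim follows. ∎

*Proof of the lower bounds in Theorem 4.1.* First let $r<\infty$, in case (L) or (S). Choose $T\sim\omega_m(\nu)^{-2}$ with $N(T)\ge m$. Then $d\to\infty$. The profile in Proposition 4.2 lies in $T'\Sigma$ for some $T'\sim T/r$, and the corresponding number $a$ in Proposition 3.4 tends to zero. For each fixed value $\eta$ of the parameter in Proposition 3.4, we obtain
$$\liminf_m\sqrt{T/r}\;\Theta_m(\mathcal K_\infty)_2\ge1-C\eta.$$
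Now let $\eta\to0$.

Next let $r=\infty$, and fix $0<\delta<1$. Let $\mathcal P$ be the set of profiles of feature maps with $\rho_m\ge1-\delta$. By Proposition 4.2, it is nonempty for large $m$. It is also convex. Indeed, $\bigoplus_j\sqrt{\theta_j}\Phi_j$ has the averaged profile, and its value of $\rho_m^2$ is at least $\sum_j\theta_j\rho_m(\Phi_j)^2$.

Put $T'=\inf_{s\in\mathcal P}\max_is_i/\lambda_i$. Proposition 3.4 gives
$$\Theta_m(\mathcal B_\infty)_2\ge(1-\delta)/\sqrt{T'}.$$
By the Hahn–Banach theorem in $c_0$, there is $w\ge0$ with $\sum_iw_i\le1$ and $\sum_iw_is_i/\lambda_i\ge T'$ for all $s\in\mathcal P$. Define
$$b_i^2=(1-\delta)w_i+\delta(b_i^0)^2.$$
Then $\lambda\le\lambda_b\le\lambda_{b^0}/\delta$.

For $\nu=\lambda_b$, choose $T\sim\omega_m(\lambda_b)^{-2}$ with $N(T)\ge m$. Although $b$ depends on $m$, the upper bound on $\lambda_b$ forces $T\to\infty$, and the lower bound then forces $d\to\infty$. Proposition 4.2 supplies $s\in\mathcal P$ with
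$$(1-\delta)T'\le\sum_is_i/\lambda_{b,i}\le(1+o(1))\,(\omega_m^*)^{-2}.$$
Let $m\to\infty$ and then $\delta\to0$. ∎

### 4.3 Upper bound

The next lemma turns null space estimates into linear methods without loss. It is proved in Appendix A.4.

**Lemma 4.3** (Linear methods suffice). *Let $z_1,\dots,z_m$ be orthonormal in $L^2_\mu$. Suppose that $\|F\|_2\le R$ for every admissible $F$ orthogonal to them. For each $R'>R$ there are $g_j\in L^2_\mu$ such that, for all admissible $F$,*
$$\Big\|F-\sum_j\Big(\int Fz_j\,d\mu\Big)g_j\Big\|_2\le R'.$$

**Proposition 4.4** (Sharp upper bound). *Consider case (S) with $2<q<\infty$, and let $m\ge N(T)$. Some linear method with $m$ samples has $L^2_\mu$-error at most $(1+o(1))T^{-1/2}$ on $\mathcal K_q$.*

*Proof.* Let $F$ be admissible. Expand $F=\sum_\gamma F_\gamma(x_I)H_\gamma$, where $\gamma$ is supported outside $I$. By (2.1) with $t_i=1/\nu_i$ and Parseval's identity,
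$$\sum_\gamma\Big(E_\gamma\|F_\gamma\|_2^2+\sum_{i\in I}\nu_i^{-1}\|\partial_iF_\gamma\|_2^2\Big)\le1.\tag{4.2}$$

Let $U\le T$ be a positive integer multiple of $\eta T$. Apply Lemma 2.3(ii) to the maximizer in Lemma 2.4, and multiply by $U/D$. We obtain a space $Z_U$ with $\dim Z_U\le e^{\Xi(U)}$ and a function $W_U$ of $x_I$ such that
$$U\|f\|_2^2\le\sum_{i\in I}\nu_i^{-1}\|\partial_if\|_2^2+\int W_U\|f\|^2\,d\mu\qquad(f\perp Z_U).\tag{4.3}$$
There are at most $1/\eta$ values of $U$. Hence $W=\sum_U|W_U|$ satisfies $\|W\|_v\le C_vT\eta^{-3/2}d^{-1/2}=o(T)$ for each fixed $v<\infty$.

Let $U_\gamma$ be the largest integer multiple of $\eta T$ not exceeding $T-E_\gamma-\eta T$. Then $U_\gamma+E_\gamma\ge(1-2\eta)T$. Whenever $U_\gamma>0$, impose the conditions $F_\gamma\perp Z_{U_\gamma}$. Since $(1+\eta)U_\gamma\le T-E_\gamma$, Lemma 2.4 bounds the number of conditions by
$$\sum_{U_\gamma>0}e^{\Xi(U_\gamma)}\le e^{-\eta^2d/2}N(T)\le m/2.$$

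Impose also the $\lceil m/2\rceil$ conditions of Proposition 3.7. With $p=(2+q)/2$, they give $\|F\|_p\le C_q\varepsilon_m$ by (2.4). Combining (4.2) and (4.3), we find
$$(1-2\eta)T\|F\|_2^2\le1+\int W\|F\|^2\,d\mu\le1+\|W\|_{p/(p-2)}\|F\|_p^2.$$
By Lemma 4.3, some linear method has squared error at most $(1+o(1))/T+o(\varepsilon_m^2)$. By Theorem 3.2, this quantity is at least $c\varepsilon_m^2$. Hence $\varepsilon_m^2=O(1/T)$, and the claim follows. ∎

*Proof of the upper bounds in Theorem 4.1.* In case (S), choose $T\sim\omega_m(\lambda_b)^{-2}$ with $N(T)<m$, and apply Proposition 4.4.

In case (L), use the inclusions
$$\mathcal B_q\subset\sqrt r\,\mathcal W_{q,\mathbf 1}\quad(r<\infty),\qquad\mathcal B_q\subset\mathcal W_{q,b}\quad(\|b\|_{\ell^2}\le1).$$
They follow from the pointwise derivative bounds behind Theorem 2.11 of AGM. For $r=\infty$, choose $b=b(m)$ with $\omega_m(\lambda_b)\sim\omega_m^*$. Then $T\to\infty$, and $\lambda_b\ge\lambda$ gives $d\to\infty$. The uniformity in Proposition 4.4 completes the proof. ∎

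### 4.4 Typical decays

For $\alpha>1$, define the finite constants
$$A_\alpha=\int_0^\infty h'(s)s^{-1/\alpha}\,ds,\qquad B_\alpha=\int_0^\infty h'(s)^{1+1/\alpha}\,ds.$$

**Theorem 4.5** (Explicit asymptotics). *Let $2<q\le\infty$, $r=\dim\mathcal Y$ and $\Theta_m=\Theta_m(\mathcal B_q)_2$.*

*(a) If $\lambda_i\sim i^{-\alpha}$ with $\alpha>1$, then*
$$\Theta_m\sim\begin{cases}\sqrt{r(\alpha+1)B_\alpha^\alpha}\;(\log m)^{-(\alpha+1)/2},&r<\infty,\\(A_\alpha/\log m)^{\alpha/2},&r=\infty.\end{cases}$$

*(b) If $\lambda_i=e^{-\alpha i}$ with $\alpha>0$, then*
$$\Theta_m\sim e^{1-\alpha/4-\sqrt{\alpha\log m}}\cdot\begin{cases}\sqrt{r/2}\;(\alpha/\log m)^{1/4},&r<\infty,\\1,&r=\infty.\end{cases}$$

*Proof.* We use a one-parameter family of positive sequences $s$, with $t_i=h'(s_i)$ and $D=D(s)$.

* If $r=\infty$, let $s=T\lambda$.
* If $r<\infty$, let $t_i=\tau/\lambda_i$ and $T=D/(r\tau)$.

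Fix the parameter by $S(s)=\log m$. In both cases, $\sum_it_is_i'\le D$ for all $s'\in T\Sigma$. Concavity gives $\Psi(T)\le S(s)$, so $\varepsilon_m\le T^{-1/2}$.

*Step 1: evaluation of $T$.* Consider (a). Monotone Riemann sums and Fubini's theorem give, for $r=\infty$,
$$S(s)\sim T^{1/\alpha}\int_0^\infty h(x^{-\alpha})\,dx=A_\alpha T^{1/\alpha},\qquad D\asymp T^{1/\alpha}.$$
For $r<\infty$, with $\sigma=(h')^{-1}$, they give
$$S(s)\sim\tau^{-1/\alpha}\int_0^\infty h(\sigma(x^\alpha))\,dx=B_\alpha\tau^{-1/\alpha},\qquad D\sim\tau^{-1/\alpha}\int_0^\infty x^\alpha\sigma(x^\alpha)\,dx=\frac{B_\alpha\tau^{-1/\alpha}}{\alpha+1}.$$

Consider (b). As $v\to\infty$, we have $h(v)=\frac12\log v+1+O(1/v)$ and $vh'(v)=\frac12+O(1/v)$. Put $y=\log T$ if $r=\infty$, and $y=-\log(2\tau)$ otherwise. Then
$$S(s)=\sum_{1\le i\le y/\alpha}\Big(\frac{y-\alpha i}2+1\Big)+O(1)=\frac{y^2+(4-\alpha)y}{4\alpha}+O(1),\qquad D=\frac y{2\alpha}+O(1).$$
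Thus $y=2\sqrt{\alpha\log m}-2+\alpha/2+o(1)$.

In all four cases, $T^{-1/2}$ has the asserted asymptotics and $D\to\infty$. Lemma 2.2(ii) bounds $s_it_i^2$ by both $s_i\log^2(1+1/s_i)$ and $t_i^2/(e^{t_i}-1)$. Summing these bounds gives $\sum_is_it_i^2=O(D)$. It remains to prove that $\Theta_m\sim T^{-1/2}$.

*Step 2: lower bound.* Let $s'$ consist of the first $n$ entries of $s$. Choose $n$ so large that $S(s')\ge\log m-1$, $D(s')\ge D-1$, and $t_i\ge D$ for all $i>n$.

Fix $\delta,\eta\in(0,1)$ and take the Gaussian feature map with profile $(1+\delta)s'$. Its variable $-\log\kappa_\gamma$ has mean at least $\log m-1+(D-1)\log(1+\delta)$ and variance $O(D)$. By (3.1), $\rho_{m/\eta^2}\to1$.

If $r<\infty$, the numbers $s_i/(T\lambda_i)$ sum to $r$ and are at most $r/(2D)$. For any $r$, Proposition 3.4 with $(1+\delta)T$ therefore applies. Letting $\delta,\eta\to0$ gives $\liminf\sqrt T\,\Theta_m\ge1$.

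*Step 3: upper bound.* Let $q<\infty$. Let $F$ be admissible and orthogonal to the space of Lemma 2.3(ii) for $s'$ and to the space of Proposition 3.7. These are at most $2m$ conditions.

Put $F_0=\mathbb E[F\mid x_1,\dots,x_n]$. Apply Lemma 2.3(ii) to $F_0$, and the Poincaré inequality in the remaining coordinates to $F-F_0$. With $p=(2+q)/2$, this gives
$$(D-1)\|F\|_2^2\le\sum_it_i\|\partial_iF\|_2^2+C_q\sqrt D\,\|F\|_p^2\le(D+C_q'\sqrt D)/T.$$
By Lemma 4.3, $\Theta_{2m}\le(1+o(1))T^{-1/2}$. The formulas of Step 1 change only by a factor $1+o(1)$ when $m$ is replaced by $\lfloor m/2\rfloor$. ∎

### 4.5 Discussion

Substituting the variable $\beta$ of Lemma 2.2 gives
$$A_2=\int_0^\infty\frac{\beta\,d\beta}{2\sinh(\beta/2)}=\frac{\pi^2}2.$$
Wiener measure on $L^2(0,1)$ has $\lambda_i\sim(\pi i)^{-2}$. By scaling, for $\dim\mathcal Y=\infty$,
$$\Theta_m(\mathcal B_\infty)_2\sim\frac{\pi}{2\log m}.$$

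Now let $\mathcal Y=\mathbb R$, $b=\mathbf 1$, $\lambda_i=e^{-\alpha i}$ and $u=u_{\pi(m+1)}$. Section 3.3 of AGM gives $\log(1/u)\sim\sqrt{(\alpha/2)\log m}$. Hence
$$\Theta_m(\mathcal B_\infty)_2=u^{\sqrt2+o(1)}.$$

Their Hermite truncation does not achieve this rate. It retains degree $j$ in $x_1$ only if $j\le\lambda_1/u^2$. Consider the $1$-Lipschitz functional
$$F(X)=\frac u{\sqrt2}\sin\frac{\sqrt2\,\langle X,\phi_1\rangle}u.$$
For odd $j$, its squared Hermite coefficients are $u^2/2$ times the Poisson probabilities with mean $2\lambda_1/u^2$. For even $j$ they vanish. Its truncation error is therefore asymptotic to $u/2$.

## 5 Conclusions

We characterized the adaptive widths of the Lipschitz ball and of the Gaussian Sobolev balls with $q>2$, for every covariance spectrum. The characterization holds up to uniform constants for all $m$, and it is asymptotically exact in $L^2_\mu$. The leading term is the same for all $q>2$, and adaptivity does not improve it. It can differ by a power from the value at $q=2$ found by AGM. Exact constants for $p\ne2$ and randomized linear samples are left for future work.

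## Appendix A Further proofs

### A.1 Proof of Lemma 3.3

Put $M=1/\eta$, $\Lambda=\eta^{-4}$ and $\sigma=\operatorname{diag}(\sqrt{c_i})$. For fixed $z$, let $\xi_v=\Phi(z+v)-\Phi(z)$ and
$$\Delta(z)=\sup_{|v|\le2M}\big(|G(z+v)-G(z)|-L|v|\big)\ge0.$$
Below, $g,g',g''$ are independent standard Gaussian vectors of the appropriate dimensions.

Following Gordon (1985), compare the processes $\langle y,\mathsf W\xi\rangle$ and $|\xi|\langle g,y\rangle+\langle g',\xi\rangle$, where $|y|=1$. The mean square increment of the second exceeds that of the first by
$$(|\xi|-|\xi'|)^2+2(1-\langle y,y'\rangle)(|\xi||\xi'|-\langle\xi,\xi'\rangle)\ge0.$$
Apply the Sudakov–Fernique inequality to this pair, with the common drift $-\sqrt r\,L|v|$. Split $L=\Lambda a+(1+\Lambda a)$, use $|\xi_v|\le a|v|$, and apply the inequality again to $\langle g',\xi_v\rangle$ and $\langle\sigma g'',v\rangle$. This gives
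$$\mathbb E\Delta(z)\le2M\,\mathbb E\Big(\frac{a|g|}{\sqrt r}-\Lambda a\Big)_++2M\,\mathbb E\Big(\frac{|\sigma g''|}{\sqrt r}-1-\Lambda a\Big)_+.$$
The variable $|\sigma g''|/\sqrt r$ has mean at most one and variance at most $a^2$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, we obtain $\mathbb E\Delta(z)\le Ma/\Lambda\le\eta^3$.

Let $\bar G$ be $G$ followed by the projection onto the ball of radius $M$. For all $z,z'$,
$$|\bar G(z)-\bar G(z')|\le\min\{2M,\ L|z-z'|+\Delta(z)\},$$
and therefore
$$|\bar G(z)-\bar G(z')|^2\le L^2|z-z'|^2+4M\Delta(z).$$
Let $(e_z)_{z\in\mathbb R^n}$ be an orthonormal family in an auxiliary Hilbert space. The assignment $(Lz,2\sqrt{M\Delta(z)}\,e_z)\mapsto\bar G(z)$ is $1$-Lipschitz. Extend it by Kirszbraun's theorem, evaluate the extension at $(Lz,0)$, and project onto the ball of radius $M$. This defines $f\in K$ with
$$|f(z)-\bar G(z)|^2\le4M\Delta(z).$$
Finally, $\mathbb E|G(z)-\bar G(z)|^2\le M^{-2}\,\mathbb E|G(z)|^4\le3\eta^2$. Integrating in $z$ gives $\mathbb E\operatorname{dist}(G,K)\le(2+\sqrt3)\eta$. ∎

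### A.2 Proof of Lemma 3.5

We combine the rotation argument of Maurey and Pisier (Pisier, 1986) with semigroup interpolation in the manner of Meyer (1984).

Choose $\alpha_i\in(0,\pi/2)$ with $\cos\alpha_i=e^{-\tau_i}$. Then $\alpha_i^2\le2\tau_i$. For independent standard Gaussian vectors $x,y$, put
$$x_i(\theta)=x_i\cos\theta\alpha_i+y_i\sin\theta\alpha_i,\qquad y_i(\theta)=-x_i\sin\theta\alpha_i+y_i\cos\theta\alpha_i.$$
For each $\theta$, these are again independent standard Gaussian vectors. The operator $Pf(x)=\mathbb E_yf(x(1))$ is a contraction on $L^q$ and multiplies $H_\gamma$ by $e^{-\sum_i\tau_i\gamma_i}$.

For smooth $f$, we have $\frac d{d\theta}f(x(\theta))=\sum_i\alpha_iy_i(\theta)\partial_if(x(\theta))$. Condition on $x(\theta)$, use the equivalence of Gaussian moments, and integrate over $\theta\in[0,1]$. This yields
$$\|f-Pf\|_q\le C_q\Big\|\Big(\sum_i\tau_i\|\partial_if\|^2\Big)^{1/2}\Big\|_q.$$
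Mollification extends the bound to Lipschitz $f$.

Put $g=f-Pf$. By the assumption on the coefficients, $f=\sum_{j\ge0}P^jg$ and $\|P^jg\|_2\le e^{-j}\|g\|_q$. Also $\|P^jg\|_q\le\|g\|_q$. Hölder's inequality gives $\|P^jg\|_p\le e^{-\vartheta j}\|g\|_q$ with $\vartheta=\vartheta(p,q)>0$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Lemma 3.6

Lipschitz transport onto log-concave measures with bounded support is known in all dimensions (Mikulincer and Shenfeld, 2024). We give a direct proof of the statement needed here.

Rescale the interval to $(0,1)$. The target density $f$ is log-concave and has supremum at least one. The transport map satisfies $R'(z)=\varphi(z)/f(y)$, where $y=R(z)$ and $\varphi$ is the standard normal density. If $f(y)\ge1/e$, then $R'(z)<2$.

Otherwise write $f(y)=e^{-a}$ with $a>1$. By reflection, we may assume that $y$ lies to the right of the mode. Log-concavity gives $f(y+v)\le e^{-a(1+v)}$ for $v\ge0$. For a standard normal variable $g$, it follows that
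$$u:=\mathbb P(g>z)\le e^{-a}/a.$$
Jensen's inequality for the exponential gives $\varphi(z)/u=\mathbb E[g\mid g>z]\le\sqrt{2\log(1/u)}$. The function $u\sqrt{2\log(1/u)}$ increases on $(0,1/e]$. Hence
$$R'(z)\le\sqrt{2(a+\log a)}/a\le2.\qquad∎$$

### A.4 Proof of Lemma 4.3

The argument rests on quadratic convexity, in the spirit of Donoho, Liu and MacGibbon (1990). For admissible $F$, put $y_j=\int Fz_j\,d\mu$ and
$$Q_F(g)=\Big\|F-\sum_jy_jg_j\Big\|_2^2,\qquad g\in(L^2_\mu)^m.$$
This function is convex and continuous in $g$. Let $P$ be the orthogonal projection onto the span of the $y_j$. Then $PF=\sum_jy_jg_j$ for some $g$, and $F-PF$ is admissible and orthogonal to all $z_j$. Thus $\inf Q_F\le R^2$.

Admissible maps are closed under weighted direct sums, so every convex combination of finitely many $Q_F$ is again of this form. Separation in finite dimensions then shows that any finitely many of the sets $\{Q_F\le R'^2\}$ have a common point.

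These sets are weakly closed, and one of them is bounded. To see the latter, use density to choose Lipschitz functions $f_1,\dots,f_m$ of finitely many coordinates such that the matrix $(\int f_lz_j\,d\mu)$ is invertible. A small multiple of $(f_1,\dots,f_m)$ is admissible and has linearly independent $y_j$, so its $Q_F$ is coercive. By weak compactness, all the sets have a common point. ∎
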